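\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Hol}{\mathrm{Hol}}
\newcommand{\curl}{\operatorname{curl}}

\begin{document}

\title{The fibre tracts of a diffusion tensor image after a finite strain warp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a diffusion tensor image on a region where its principal direction is a smooth unit vector field $m$. We prove that the systems of fibre tracts produced by one smooth, compactly supported finite strain warp are, up to diffeomorphism, exactly those of the smooth vector fields which make an acute angle with $m$ and equal $m$ outside a compact set. In particular, one warp can rewire a thin bundle by any compactly supported diffeomorphism of its cross-section, and can create closed tracts of any knot type near a point where $m\cdot\curl m\neq0$. The distortion threshold for the appearance of a closed tract is determined exactly.
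\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain, and let $T,D:\Omega\to SPD(3)$ be two diffusion tensor images, that is, fields of symmetric positive definite $3\times3$ matrices. To register $T$ to $D$, one deforms $T$ by a diffeomorphism $h$ of $\Omega$, and the tensors have to be turned as well as moved. The finite strain (FS) rule of Alexander et al.\ \cite{APBG} turns them by the rotation in the polar decomposition of the Jacobian matrix. With $\psi=h^{-1}$, the deformed image $T\diamond h$ is given by
\begin{equation}\label{fs}
(T\diamond h)(\psi(x))=R(x)T(x)R(x)^T,\qquad \nabla\psi=RU,\quad U=(\nabla\psi^T\nabla\psi)^{\frac12}.
\end{equation}

Combining this rule with the scalar model of Dupuis, Grenander and Miller \cite{DGM} leads to the functional (see \cite{Li,HZ})
\begin{equation}\label{model}
H(v)=\int_0^\tau\|Lv(\cdot,t)\|^2_{L^2(\Omega)}dt+\|T\diamond h-D\|^2_{L^2(\Omega)},
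\end{equation}
where $h^{-1}$ is the time-$\tau$ flow of the velocity $v$, and $\|Lv\|_{L^2}$ controls the $H^3_0$ norm of $v$. Han and Zhou \cite{HZ} proved that $H$ has a global minimizer, with $h$ of class $C^{1,\frac12}$.

A diffeomorphism preserves the topology of the level sets of a scalar image. A tensor image carries a further structure, its \emph{fibre tracts}, which are the integral curves of the principal eigenvector. This paper asks which systems of tracts can occur in $T\diamond h$, and which features of the tracts of $T$ survive every $h$.

It was already observed in \cite{APBG} that FS omits the reorientation caused by shearing and stretching, whereas the preservation of principal direction rule includes it. The latter rule carries tracts to tracts, so the question is specific to the operation $\diamond$. The effect of spatial normalization on tractography has been studied experimentally \cite{AZTA,GCG}. In continuum mechanics, Haller \cite{Ha} analyzed the discrepancy between the polar rotation and the rotation of material fibres along a trajectory. We know of no earlier description of the tract systems that FS can produce. The aim of this paper is to give a complete one, up to diffeomorphism.

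\begin{rem}
In \cite{HZ} the rotation is written $J^T(JJ^T)^{-\frac12}$, where $J$ is the gradient of $h^{-1}$. We take $J_{ij}=\partial_i(h^{-1})_j$, evaluated at the point from which the tensor comes. This gives the usual rule (\ref{fs}), under which rigid motions carry tensors rigidly.
\end{rem}

We first fix some notation. Smooth means $C^\infty$. Throughout the paper we assume:
\begin{itemize}
\item[{\bf(H)}] $W\subset\Omega$ is open, the largest eigenvalue of $T$ is simple on $W$, and it has a smooth unit eigenvector field $m:W\to\R^3$.
\end{itemize}
A \emph{warp of $W$} is the time-$\tau$ flow of a velocity $v\in C_c^\infty(W\times[0,\tau])$. Warps form a group, and their velocities have finite energy in (\ref{model}). For a warp $h=\psi^{-1}$, the principal direction of $T\diamond h$ is $m_h=(Rm)\circ h$. The \emph{tracts} of $T\diamond h$ are the oriented orbits of $m_h$ in $W$. We call a smooth vector field $X$ on $W$ \emph{admissible} if
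\[
X\cdot m>0\ \text{ in }W,\qquad X=m\ \text{ outside a compact subset of }W.
\]

Our main result is the following.

\begin{thm}\label{main}
Assume {\bf(H)}.

{\bf(i)} Every warp $h$ of $W$ maps the tracts of $T\diamond h$ onto the oriented orbits of an admissible field.

{\bf(ii)} Conversely, let $X$ be admissible and $\varepsilon>0$. Then there are a warp $h$ of $W$ and a smooth compactly supported diffeomorphism $\chi$ of $W$, with $\sup|h-\id|<\varepsilon$ and $\sup|\chi-\id|<\varepsilon$, such that $\chi$ maps the oriented orbits of $X$ onto the tracts of $T\diamond h$.
\end{thm}

Thus the only constraint on the tracts is transversality to the plane field $m^\perp$. Part (i) is elementary. Part (ii) is an exact smooth equivalence, obtained with a single warp and with no assumption on the dynamics of $m$ or $X$.

Transversality can be a real constraint, as closed tracts show. Let the \emph{distortion} $K(h)$ be the supremum of the ratio of the largest to the smallest singular value of $\nabla h$. Put
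\[
K_*(W)=\inf\{K(h):\ h\text{ is a warp of }W,\ T\diamond h\text{ has a closed tract in }W\},
\]
with $\inf\emptyset=+\infty$, and
\[
c(W)=\sup_\gamma\ \min_\gamma\ m\cdot\dot\gamma,
\]
where $\gamma$ runs over the smooth embedded closed curves of unit speed in $W$. The function $\kappa=m\cdot\curl m$ is the \emph{twist} of $m$; see \cite{CB} for twist as an index of white matter geometry.

\begin{thm}\label{closed}
Assume {\bf(H)} and write $c=c(W)$.

{\bf(i)} If $c\le0$, then $K_*(W)=+\infty$. If $c>0$, then
\[
K_*(W)=\frac{1+\sqrt{1-c^2}}{1-\sqrt{1-c^2}}.
\]

{\bf(ii)} Let $V_r$ be the ball of radius $r$ about $x_0\in W$. If $\kappa$ vanishes near $x_0$, then $K_*(V_r)=+\infty$ for small $r$. If $\kappa(x_0)\ne0$, then
\[
K_*(V_r)=\frac{16}{\kappa(x_0)^2r^2}\,(1+O(r))\qquad\text{as }r\to0.
\]
\end{thm}

Let $\DD_r\subset\R^2$ be the open disc of radius $r$ about $0$. A \emph{box} is the image $B$ of a smooth embedding $\Phi:[0,\ell]\times\overline{\DD}_r\to W$, $(s,y)\mapsto\Phi(s,y)$, with $\partial_s\Phi=m\circ\Phi$. It is a bundle of arcs of tracts of $T$. We call it \emph{thin} if $4r\sup|(\partial_y\Phi)^Tm|<\ell$. Every box becomes thin when $r$ is decreased enough, and a right cylinder of parallel fibres is always thin.

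\begin{cor}\label{cor}
Assume {\bf(H)}, and let $f$ be a smooth compactly supported diffeomorphism of $\DD_r$.

{\bf(i)} If $B$ is a thin box of radius $r$, there is a warp $h$ of its interior such that, for every $y$, the tract of $T\diamond h$ entering $B$ at $\Phi(0,y)$ leaves it at $\Phi(\ell,f(y))$.

{\bf(ii)} Let $V\subset W$ be a ball on which $\kappa\not\equiv0$. There is a warp $h$ of $V$ such that tracts of $T\diamond h$ fill a solid torus in $V$, with first return map smoothly conjugate to $f$. Moreover, every smooth link type is realized by closed tracts of $T\diamond h$ in $V$, for some warp $h$ of $V$.

All these warps can be taken arbitrarily close to the identity in the uniform norm.
\end{cor}

For example, FS can change the connectivity of a bundle of parallel fibres at will, but it can never close a tract inside that bundle.

\begin{rem}
The warps in Theorem \ref{main}(ii) oscillate rapidly. We give no bound on their energy and do not claim that they minimize (\ref{model}). For a consequence concerning minimizers, see Remark \ref{energy}.
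\end{rem}

To prove Theorem \ref{main}, we concentrate the difference between $X$ and $m$ in finitely many disjoint flat boxes. In each box a fast oscillation of the warp makes the tracts drift approximately as required. The remaining error is removed in infinitely many thinner layers. The use of oscillations comes from Nash \cite{N54} and from convex integration \cite{Gr}, the iteration with smoothing from Nash \cite{N56}, and the modification of a flow inside flow boxes from plug constructions such as Wilson's \cite{Wi}.

\section{Preliminary results}

This section contains the lemmas needed for Theorem \ref{main}. We write $a\otimes b=ab^T$, and $X\sim X'$ if $X$ is a pointwise positive multiple of $X'$. For a warp $\psi=h^{-1}$, set $Y_\psi=U^{-1}m$. Since $\nabla\psi\,Y_\psi=Rm$, we have
\begin{equation}\label{push}
\psi_*Y_\psi=m_h .
\end{equation}
We call $\id+u$ \emph{elementary} if $u\in C_c^\infty(W,\R^3)$ and $\det(I+t\nabla u)>0$ for all $t\in[0,1]$.

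On a box $B$ we use the coordinates $(s,y)$ and put $\zeta=\nabla s$, so that $\zeta\cdot m=1$. A smooth field $X$ \emph{crosses} $B$ if $\zeta\cdot X>0$ in $B$ and $X\sim m$ near $\partial B$. In that case
\[
X\sim m+z=\partial_s+Z(s,y)\cdot\partial_y,\qquad z\perp\zeta .
\]
We call $z$ the \emph{slope} of $X$. The flow of $dy/ds=Z$ from $s=0$ to $s=\ell$ is the \emph{holonomy} $\Hol(X)$. It is a compactly supported diffeomorphism of $\DD_r$, which we extend to $\R^2$ by the identity.

\begin{lemma}\label{basic}
{\bf(i)} Every elementary map is a warp.

{\bf(ii)} If $X$ and $X'$ cross $B$ with the same holonomy, then $\chi_*X\sim X'$ in $B$ for a smooth diffeomorphism $\chi$ supported in the interior of $B$.
\end{lemma}
\noindent{\bf Proof:} {\bf(i)} Each $\id+tu$ is a proper local diffeomorphism of $\R^3$, hence a covering map, hence a diffeomorphism. This isotopy is generated by $u\circ(\id+tu)^{-1}$, which vanishes outside the support of $u$.

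{\bf(ii)} Let $P_s,P'_s$ be the two flows from $0$ to $s$, and take $\chi(s,y)=(s,P'_s\circ P_s^{-1}(y))$.\qed

\vskip2mm
We next compute the mean drift caused by an oscillation. Let $m,\zeta$ be vectors with $|m|=\zeta\cdot m=1$. For a matrix $A$, put
\[
Y(A)=\big((I+A)^T(I+A)\big)^{-\frac12}m,\qquad \mathcal Z(A)=\frac{Y(A)}{\zeta\cdot Y(A)}-m\in\zeta^\perp .
\]
For $\rho\in\R$ and $p\in\zeta^\perp$, put
\[
A_\theta=\cos\theta\,(\rho\zeta+p)\otimes\zeta,\qquad G(\rho,p)=\frac1{2\pi}\int_0^{2\pi}\mathcal Z(A_\theta)\,d\theta .
\]

\begin{lemma}\label{mean}
For each $M>0$ there are $M_1>0$ and $\sigma(M)\in(0,\frac12)$ such that the following holds whenever $|\zeta-m|\le\sigma(M)$.

{\bf(i)} If $|\rho|\le\frac12$ and $|p|\le M_1$, then $\det(I+tA_\theta)\ge\frac38$ for $t\in[0,1]$, and $\zeta\cdot Y(A_\theta)>0$. Moreover, $G(\rho,0)=0$.

{\bf(ii)} For $z\perp\zeta$ with $|z|\le M$, the equation $G(\frac12,p)=z$ has a unique solution with $|p|\le M_1$. It is smooth in $(m,\zeta,z)$ and vanishes when $z=0$.

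{\bf(iii)} The linear map $E=\partial_\rho\partial_pG(0,0):\zeta^\perp\to\zeta^\perp$ is invertible.
\end{lemma}
\noindent{\bf Proof:} We have $\det(I+tA_\theta)=1+t\rho|\zeta|^2\cos\theta$ and $|\zeta|^2=1+|\zeta-m|^2\le\frac54$. If $p=0$, then $I+A_\theta$ is symmetric positive definite, so $Y(A_\theta)=(I+A_\theta)^{-1}m$. This gives $\mathcal Z(A_\theta)=\rho\cos\theta\,(|\zeta|^2m-\zeta)$, whose mean is zero.

Suppose that $\zeta=m$. By (\ref{A1}) in the Appendix, $Y(A_\theta)\sim(2+\rho\cos\theta)m-p\cos\theta$. Hence $\zeta\cdot Y(A_\theta)>0$, and $G(\rho,p)=g(\rho)p$ with
\[
g(\rho)=-\frac1{2\pi}\int_0^{2\pi}\frac{\cos\theta\,d\theta}{2+\rho\cos\theta}
=\frac1\rho\Big(\frac2{\sqrt{4-\rho^2}}-1\Big)=\frac\rho8+O(\rho^3).
\]
In particular $E=\frac18I$ and $g_0=g(\frac12)>0$.

Take $M_1=2M/g_0+1$. By compactness, if $\sigma(M)$ is small, then (i) and (iii) hold and $|g_0^{-1}\partial_pG(\frac12,p)-I|\le\frac12$ for $|p|\le M_1$. The map $p\mapsto p-g_0^{-1}(G(\frac12,p)-z)$ is then a contraction of the disc $|p|\le M_1$ into its interior. Together with the implicit function theorem, this proves (ii).\qed

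\begin{lemma}\label{approx}
Let $B$ be a box on which $|\zeta-m|\le\sigma(M)$, and let $X$ cross $B$ with slope $|z|\le M$. Then there are elementary warps $\psi_N$, supported in a fixed compact subset of the interior of $B$, such that $Y_{\psi_N}$ crosses $B$ and $\Hol(Y_{\psi_N})\to\Hol(X)$ in $C^\infty$ as $N\to\infty$.
\end{lemma}
\noindent{\bf Proof:} Choose a smooth $\rho:B\to[0,\frac12]$, compactly supported in the interior and equal to $\frac12$ on the support of $z$. Let $p$ be given by Lemma \ref{mean}(ii). Since $G(\rho,0)=0$, we have $G(\rho,p)=z$ in all of $B$. Put $w=\rho\zeta+p$ and $\psi_N=\id+N^{-1}\sin(Ns)\,w$. Then
\[
\nabla\psi_N=I+\cos(Ns)\,w\otimes\zeta+N^{-1}\sin(Ns)\nabla w .
\]
By Lemma \ref{mean}(i), for large $N$ the map $\psi_N$ is elementary and $Y_{\psi_N}$ crosses $B$. Its orbits satisfy
\[
dy/ds=Z_0(Ns,s,y)+O(N^{-1}),
\]
where the error bound holds for all $y$-derivatives. Here $Z_0(\theta,s,y)$ is smooth and $2\pi$-periodic in $\theta$, and its mean is the coordinate expression $Z$ of $z$.

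Let $Z_1=\int_0^\theta(Z_0-Z)\,d\theta'$. It is periodic in $\theta$ and vanishes near $\partial B$. The substitution $\tilde y=y-N^{-1}Z_1(Ns,s,y)$ turns the equation into $d\tilde y/ds=Z(s,\tilde y)+O(N^{-1})$, again with all $\tilde y$-derivatives. The Gronwall inequality, applied to the flow and its derivatives, completes the proof.\qed

\vskip2mm
The next lemma reduces an error in the holonomy by means of one thin layer. We write $\|\cdot\|_n$ for the $C^n$ norm.

\begin{lemma}\label{step}
Let $B$ be a box on which $|\zeta-m|\le\sigma(M)$. There are constants $\Lambda_*$ and $C_n$, depending on $B$ and $m$, with the following property. Suppose that
\[
\Lambda\ge\Lambda_*,\qquad 0<s_0<\ell-\Lambda^{-1},\qquad r/2\le r_0<r-\Lambda^{-1},
\]
and that $e\in C_c^\infty(\DD_{r_0},\R^2)$ has $\epsilon:=\|e\|_0\le\Lambda^{-6}$. Then there is an elementary warp $\psi=\id+u$, supported in $(s_0,s_0+\Lambda^{-1})\times\DD_{r_0+\Lambda^{-1}}$, such that $Y_\psi$ crosses $B$ and
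\begin{equation}\label{ubound}
\|u\|_n\le C_n\sqrt\epsilon\,\Lambda^{3n-2}.
\end{equation}
Moreover, define $e'$ by $\id+e'=\Hol(Y_\psi)\circ(\id+e)$. For every $n\ge1$, with $b=\Lambda^{-n}(1+\|e\|_n)$, we have
\begin{equation}\label{ebound}
\|e'\|_0\le C_n(\Lambda^{-1}\epsilon+b),\qquad \Lambda^{-n}(1+\|e'\|_n)\le C_n(\epsilon+b).
\end{equation}
\end{lemma}
\noindent{\bf Proof:} If $\epsilon=0$, take $u=0$. Assume that $\epsilon>0$.

First, we define $u$. Fix a real Schwartz function $\varphi$ on $\R^2$ whose Fourier transform equals $1$ near $0$, and let $Se=e*\Lambda^2\varphi(\Lambda\,\cdot)$. Since $\int\varphi=1$ and the higher moments of $\varphi$ vanish,
\begin{equation}\label{smooth}
\|Se\|_n\le C_n\Lambda^n\epsilon,\qquad \|e-Se\|_0\le C_n\Lambda^{-n}\|e\|_n .
\end{equation}
Fix $\beta\in C_c^\infty(0,1)$ with $\int\beta^2=1$. Choose $\omega\in C_c^\infty(\DD_{r_0+\Lambda^{-1}})$, equal to $1$ on $\DD_{r_0}$, with $\|\omega\|_n\le C_n\Lambda^n$. We identify $\zeta^\perp$ with $\R^2$ through the basis $\partial_{y_1},\partial_{y_2}$, and put
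\[
t=\Lambda(s-s_0),\qquad \bar y=\Lambda y,\qquad \alpha=\Lambda\sqrt\epsilon\le\Lambda^{-2},\qquad q=-\epsilon^{-1}Se,
\]
\[
w=\beta(t)\,\omega(y)\,(\zeta+\Lambda^{-1}E^{-1}q),\qquad u=\alpha\Lambda^{-3}\sin(\Lambda^2t)\,w .
\]
By (\ref{smooth}), each derivative of $w$ and of $\Lambda^{-1}\nabla w$ with respect to $(t,\bar y)$ is bounded independently of $\Lambda,s_0,r_0$ and $e$. This gives (\ref{ubound}). Also
\begin{equation}\label{gradu}
\nabla u=\alpha\cos(\Lambda^2t)\,w\otimes\zeta+\alpha\Lambda^{-2}\sin(\Lambda^2t)\,(\Lambda^{-1}\nabla w).
\end{equation}
Thus $|\nabla u|\le C\Lambda^{-2}$. For $\Lambda_*$ large, $\psi$ is therefore elementary and $Y_\psi$ crosses $B$.

Next, we compute the holonomy. In this part, $O(a)$ denotes a function each of whose $\bar y$-derivatives, including that of order zero, is bounded by a constant times $a$. The orbits of $Y_\psi$ satisfy $d\bar y/dt=Z:=\mathcal Z(\nabla u)$, and $\mathcal Z(0)=0$. Let $Q(A)$ be the quadratic Taylor term of $\mathcal Z$ at $0$. The quadratic Taylor term of $G$ is $\frac12Q((\rho\zeta+p)\otimes\zeta)$. Since $G(\rho,0)=0$, it equals $\rho Ep$ plus a term quadratic in $p$. Hence
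\[
Q(w\otimes\zeta)=2\Lambda^{-1}\beta^2\omega^2q+O(\Lambda^{-2}).
\]
We insert (\ref{gradu}) in the Taylor formula for $\mathcal Z$ and use $\alpha^3\le\alpha^2\Lambda^{-2}=\epsilon$. The result is
\[
Z=\alpha\big[a_1\cos(\Lambda^2t)+a_2\sin(\Lambda^2t)+a_3\cos(2\Lambda^2t)\big]+\epsilon\Lambda\beta^2\omega^2q+O(\epsilon).
\]
Here the $a_i$ vanish near $t=0,1$ and have uniformly bounded derivatives of each order in $(t,\bar y)$. In particular $Z=O(\alpha)$. We integrate the oscillating terms by parts, once on $[0,t]$ and repeatedly on $[0,1]$. For any fixed $n$, this gives
\begin{equation}\label{ints}
\int_0^tZ(t',\bar y)\,dt'=O(\alpha\Lambda^{-2}),\qquad \int_0^1Z(t',\bar y)\,dt'=\epsilon\Lambda\omega^2q+O(\epsilon+\Lambda^{-n}).
\end{equation}

Write the flow as $\bar y+\bar d(t,\bar y)$. Then $\bar d=O(\alpha)$ by the Gronwall inequality, and
\[
\bar d(t,\bar y)=\int_0^tZ(t',\bar y)\,dt'+\int_0^t\big[Z(t',\bar y+\bar d)-Z(t',\bar y)\big]dt' .
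\]
The last integrand equals $\big(\int_0^1\partial_{\bar y}Z(t',\bar y+\theta\bar d)\,d\theta\big)\bar d$, so it is $O(\alpha a)$ whenever $\bar d=O(a)$ with $a\le1$. Taking $a=\alpha$ and using (\ref{ints}), we find $\bar d=O(\alpha\Lambda^{-2})$. Taking then $a=\alpha\Lambda^{-2}$, we find that the last integral is $O(\epsilon)$. In the original variables, $d=\Hol(Y_\psi)-\id$ therefore satisfies
\begin{equation}\label{dbound}
\|d+\omega^2Se\|_i\le C_n\Lambda^i(\Lambda^{-1}\epsilon+\Lambda^{-n}),\qquad \|d\|_i\le C_n\mu\Lambda^i\qquad(0\le i\le n),
\end{equation}
where $\mu=\epsilon+\Lambda^{-n}$. Note that $\mu\le2\Lambda^{-1}$ and $\mu\le\epsilon+b$.

Finally, we estimate $e'=e+d\circ(\id+e)$. Since $e=\omega^2e$,
\[
\|e'\|_0\le\|\omega^2(e-Se)\|_0+\|d+\omega^2Se\|_0+C\epsilon\|d\|_1 .
\]
The first bound in (\ref{ebound}) follows from (\ref{smooth}), (\ref{dbound}) and $\epsilon\Lambda\le\Lambda^{-1}$.

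By the chain rule, a derivative of $d\circ(\id+e)$ of order at most $n$ is a sum of terms bounded by
\[
C_n\|d\|_{i+l}\|e\|_{n_1}\cdots\|e\|_{n_l},\qquad n_1,\dots,n_l\ge1,\quad i+n_1+\dots+n_l\le n .
\]
For $l=0$ this is at most $C_n\mu\Lambda^n$. For $l\ge1$ we use the interpolation inequality $\|e\|_k\le C_n\Lambda^k\epsilon^{1-k/n}(\epsilon+b)^{k/n}$, which bounds the term by
\[
C_n\Lambda^n(\mu\Lambda)(\epsilon\Lambda)^{l-1}(\epsilon+b)\le 2C_n\Lambda^n(\epsilon+b).
\]
This proves the second bound in (\ref{ebound}).\qed

\begin{lemma}\label{exact}
Under the assumptions of Lemma \ref{approx}, there is an elementary warp $\psi$, supported in the interior of $B$, such that $Y_\psi$ crosses $B$ and $\Hol(Y_\psi)=\Hol(X)$.
\end{lemma}
\noindent{\bf Proof:} Choose $s_*<\ell$ and $r_*\in[r/2,r)$ such that $(0,s_*)\times\DD_{r_*}$ contains the supports of $z$ and of all $\psi_N$. Let $k_0$ be an integer with $k_0!\ge\Lambda_*$ and $\sum_{k\ge k_0}1/k!<\min(\ell-s_*,r-r_*)$. For $k\ge k_0$, put
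\[
s_k=s_*+\sum_{k_0\le i<k}\frac1{i!},\qquad r_k=r_*+\sum_{k_0\le i<k}\frac1{i!}.
\]
Define $e_{k_0}$ by $\id+e_{k_0}=\Hol(Y_{\psi_N})\circ\Hol(X)^{-1}$. As long as $\epsilon_k:=\|e_k\|_0\le(k!)^{-6}$, we apply Lemma \ref{step} to $(\Lambda,s_0,r_0,e)=(k!,s_k,r_k,e_k)$. It gives a displacement $u_k$ and a new error $e_{k+1}\in C_c^\infty(\DD_{r_{k+1}},\R^2)$.

We claim that the process never stops if $k_0$ and then $N$ are chosen large. For integers $j\ge1$, let
\[
\mathcal E_{j,k}=\epsilon_k+k^j(k!)^{-2j}(1+\|e_k\|_{2j}).
\]
By (\ref{ebound}) with $n=2j$,
\[
\mathcal E_{j,k+1}\le C_{2j}\Big(\frac1{k!}+\frac1{k^j}+\frac1{(k+1)^j}\Big)\mathcal E_{j,k}\le\frac{c_j}{(k+1)^j}\,\mathcal E_{j,k},
\]
where $c_j$ does not depend on $k$, $k_0$ or $N$. Hence
\begin{equation}\label{mono}
(k!)^{j-1}\mathcal E_{j,k}\ \text{ is nonincreasing for }k\ge\max(k_0,c_j).
\end{equation}
Fix $k_0\ge c_7$ so large that also $k_0^7(k_0!)^{-8}\le\frac12$. By Lemma \ref{approx} we can then fix $N$ with $(k_0!)^6\mathcal E_{7,k_0}\le1$. Induction and (\ref{mono}) give $\epsilon_k\le(k!)^{-6}$ for all $k\ge k_0$, which is the claim.

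Now (\ref{mono}) shows that $\epsilon_k=O((k!)^{1-j})$ for every $j$. By (\ref{ubound}), the series
\[
\psi=\psi_N+\sum_{k\ge k_0}u_k
\]
converges in every $C^n$. The displacements $\psi_N-\id$ and $u_k$ have disjoint supports, all contained in a compact subset of the interior of $B$. So $\psi$ is elementary and $Y_\psi$ crosses $B$. The layers are met in the order of their indices, so the partial sum ending with $u_{k-1}$ has holonomy $(\id+e_k)\circ\Hol(X)$. Letting $k\to\infty$, we obtain $\Hol(Y_\psi)=\Hol(X)$.\qed

\vskip2mm
Our last lemma concentrates an admissible field in disjoint boxes. It is essential that the slopes stay bounded while the boxes shrink.

\begin{lemma}\label{stairs}
Let $X$ be admissible. There is $M>0$ such that, for every small $\delta>0$, there are finitely many pairwise disjoint boxes $S_i$ and a smooth compactly supported diffeomorphism $\chi_0$ of $W$ with the following properties.

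{\bf(i)} $\sup|\chi_0-\id|$, $\operatorname{diam}S_i$ and $\sup_{S_i}|\zeta-m|$ are at most $M\delta^2$.

{\bf(ii)} The field $X'=(\chi_0)_*X$ crosses each $S_i$ with slope $|z|\le M$, and $X'\sim m$ outside $\bigcup_iS_i$.
\end{lemma}
\noindent{\bf Proof:} All constants below are independent of $\delta$. Let $\Sigma\subset W$ be a compact set outside which $X=m$, and let $\phi^s$ be the local flow of $m$. For $x\in\Sigma$, choose a linear isometry $I_x:\R^2\to m(x)^\perp$ and set $\Phi_x(s,y)=\phi^s(x+I_xy)$. These are charts on a fixed neighbourhood of $0$, and they and their inverses have uniformly bounded derivatives of each order. The matrix $\nabla\Phi_x(0)$ is orthogonal, so $\zeta=m$ at $x$. We rescale by
\[
t=\delta^{-3}s,\qquad \bar y=\delta^{-2}y,
\]
and denote by $B_x(a)$ the set $\{|t|\le a,\ |\bar y|\le a\}$ in the chart $\Phi_x$. The diameter of $B_x(5)$, and $|\zeta-m|$ on it, are at most $C\delta^2$. In this proof, $O(\delta)$ denotes a bound on each derivative in $(t,\bar y)$, on bounded sets.

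First, we choose the boxes. Suppose that $B_x(5)$ meets $B_{x'}(5)$. Since $\partial_s=m$ in both charts, the transition map has the form $(s,y)\mapsto(s+g(y),f(y))$. For $|y|\le C\delta^2$, we have $|\nabla g|\le C'\delta^2$, and $\nabla f$ is within $C'\delta^2$ of a constant orthogonal matrix $A$. In the rescaled variables the transition map is therefore
\begin{equation}\label{trans}
(t,\bar y)\mapsto(t+t_0,\ A\bar y+\bar y_0)+O(\delta),
\end{equation}
and it preserves $\partial_t$ exactly.

Take a maximal family of points $x_i\in\Sigma$ for which the sets $B_i(\frac14):=B_{x_i}(\frac14)$ are disjoint. By (\ref{trans}), the sets $B_i(1)$ cover $\Sigma$. Comparing volumes, we see that each $B_i(5)$ meets at most $J$ of the others, with $J\ge1$ independent of $\delta$. So the indices can be split into $J+1$ classes, in each of which the sets $B_i(5)$ are disjoint.

Let $\lambda=1/(10J)$. In the $i$th chart, put
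\[
S_i=\{|t-t_i|\le\lambda,\ |\bar y|\le4\},\qquad S_i'=\{|t-t_i|\le\lambda/2,\ |\bar y|\le3\}.
\]
We choose the numbers $t_i\in[3,4]$ one after another so that the $S_i$ are disjoint. This is possible because, by (\ref{trans}), each of at most $J$ earlier boxes excludes an interval of length at most $4\lambda+C\delta$.

Next, we modify the field. In every $B_i(5)$, the field $X$ is a positive multiple of
\begin{equation}\label{small}
\partial_t+Z\cdot\partial_{\bar y}\qquad\text{with}\quad Z=O(\delta),
\end{equation}
because $d\bar y/dt=\delta\,dy/ds$. Given any field with this property, we perform the following operation in $B_i(5)$.

Fix a smooth function $\omega(t,\bar y)$, equal to $1$ on $B_i(1)$ and supported in the interior of $B_i(2)$. Let $P_t$ and $P'_t$ be the flows of $Z$ and $(1-\omega)Z$ starting at time $-2$. To define them on all of $\R^2$, we cut off $Z$ in the region $4<|\bar y|<5$. Write $P'_t\circ P_t^{-1}=\id+e_t$. Then $e_t=O(\delta)$. Also $e_t(\bar y)=0$ if $t\le-2$ or $|\bar y|\ge3$, since the relevant arc of orbit then misses the support of $\omega$. Let $\vartheta(t)$ be a translate of a fixed smooth function, equal to $1$ for $t\le t_i-\lambda/2$ and to $0$ for $t\ge t_i+\lambda/2$. We push the field forward by
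\[
(t,\bar y)\mapsto\big(t,\ \bar y+\vartheta(t)e_t(\bar y)\big).
\]
For small $\delta$, this is a diffeomorphism supported in the interior of $B_i(5)$.

The new field has the form (\ref{small}) in the $i$th chart, and hence in every chart by (\ref{trans}). Outside $S_i'$, its coefficient in the $i$th chart is $(1-\omega)Z$. Indeed, where $t<t_i-\lambda/2$ and $|\bar y|\le3$, the map sends orbits of $P_t$ to orbits of $P'_t$. Where $t>t_i+\lambda/2$ or $|\bar y|>3$, it is the identity and $\omega=0$. Thus, if $\Gamma$ is the set where the old field is not a positive multiple of $m$, the corresponding set for the new field lies in $(\Gamma\setminus B_i(1))\cup S_i'$.

Finally, we perform this operation for all indices, one class at a time, and call the composite diffeomorphism $\chi_0$. Operations in one class have disjoint supports, and there are only $J+1$ classes. So (\ref{small}) holds for $X'=(\chi_0)_*X$ with constants independent of $\delta$, and $|\chi_0-\id|\le C\delta^2$. Since the $B_i(1)$ cover $\Sigma$, we have $X'\sim m$ outside $\bigcup_iS_i'$. In $S_i$, the orbits of $X'$ satisfy $|dy/ds|=\delta^{-1}|Z|\le C$. This proves (i) and (ii).\qed

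\section{Proof of Theorem \ref{main}}

\noindent{\bf Proof of Theorem \ref{main}:} {\bf(i)} Let $\psi=h^{-1}$. By (\ref{push}), $h$ maps the tracts of $T\diamond h$ onto the orbits of $Y_\psi=U^{-1}m$. This field is admissible, because $U^{-1}$ is positive definite and equals $I$ outside the support of $\psi$.

{\bf(ii)} Let $M$ be given by Lemma \ref{stairs}. Choose a small $\delta$ with
\[
M\delta^2\le\sigma(M),\qquad 3M\delta^2<\varepsilon,
\]
and let $S_i$, $\chi_0$ and $X'$ be as in that lemma. Then Lemma \ref{exact} applies to $X'$ in each $S_i$. Adding the resulting displacements, which have disjoint supports, we obtain an elementary warp $\psi$. The fields $Y_\psi$ and $X'$ cross each $S_i$ with the same holonomy, and $Y_\psi=m\sim X'$ outside the boxes.

By Lemma \ref{basic}(ii), there is a diffeomorphism $\chi_1$, supported in the interiors of the $S_i$, with $(\chi_1)_*X'\sim Y_\psi$ in $W$. Put
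\[
h=\psi^{-1},\qquad \chi=\psi\circ\chi_1\circ\chi_0 .
\]
By (\ref{push}), $\chi_*X\sim m_h$. So $\chi$ maps the oriented orbits of $X$ onto the tracts of $T\diamond h$. Each of $\psi^{\pm1}$, $\chi_1$ and $\chi_0$ moves points by at most $M\delta^2$, which gives the uniform bounds.\qed

\section{Proofs of Theorem \ref{closed} and Corollary \ref{cor}}

\noindent{\bf Proof of Theorem \ref{closed}:} {\bf(i)} The function $\Theta(K)=2\sqrt K/(1+K)$ is a decreasing bijection from $[1,\infty)$ to $(0,1]$, and the asserted value of $K_*(W)$ is $\Theta^{-1}(c)$. Note that $K(h)=K(h^{-1})$.

Let $a\le b$ be the extreme eigenvalues of $U^{-1}$ at a point. The matrix $(U^{-1}-aI)(bI-U^{-1})$ is positive semidefinite, so
\[
(a+b)\,m\cdot Y_\psi\ge|Y_\psi|^2+ab\ge2\sqrt{ab}\,|Y_\psi| .
\]
This is a form of the Kantorovich inequality, and it gives
\begin{equation}\label{kant}
m\cdot Y_\psi\ge\Theta(K(h))\,|Y_\psi| .
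\end{equation}
If $T\diamond h$ has a closed tract in $W$, then $Y_\psi$ has a closed orbit, and so $c\ge\Theta(K(h))>0$. This proves the case $c\le0$, and the lower bound when $c>0$.

Conversely, let $\gamma$ be a smooth embedded closed curve whose unit tangent $\nu$ satisfies $m\cdot\nu\ge c'>0$. Along $\gamma$, put
\[
k=2\Big(\frac m{m\cdot\nu}-\nu\Big),\qquad\text{so that}\quad k\perp\nu,\quad 2\nu+k\sim m,\quad \frac2{\sqrt{4+|k|^2}}=m\cdot\nu .
\]
Near $\gamma$, let $\pi$ be the nearest point projection onto $\gamma$, and extend $\nu$ and $k$ by composing with $\pi$. For small $\delta>0$, choose a smooth $\omega:[0,\infty)\to[0,1]$ with $\omega=1$ near $0$, $\omega=0$ on $[\delta,\infty)$ and $|t\omega'(t)|\le\delta$. It exists because $\int_0^\delta dt/t=\infty$. Define
\[
u(x)=\omega(|x-\pi(x)|)\,\big(k\cdot(x-\pi(x))\big)\,\nu .
\]
Then $|\nabla u-\omega\,\nu\otimes k|\le C\delta$, and $\nabla u=\nu\otimes k$ on $\gamma$. Since $\det(I+t\omega\,\nu\otimes k)=1$, the map $\psi=\id+u$ is elementary for small $\delta$.

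By (\ref{A2}), $U\nu\sim m$ on $\gamma$, that is, $Y_\psi\sim\nu$. Hence $\psi(\gamma)=\gamma$ is a closed tract of $T\diamond\psi^{-1}$. Again by (\ref{A2}), the distortion of $I+\omega\,\nu\otimes k$ is at most $\Theta^{-1}(c')$. Letting $\delta\to0$ and then $c'\to c$, we get $K_*(W)\le\Theta^{-1}(c)$.

{\bf(ii)} If $\kappa=0$ near $x_0$, the Frobenius theorem gives $m\sim\nabla f$ in $V_r$ for small $r$. At a maximum of $f$ on a closed curve we have $m\cdot\dot\gamma=0$. So $c(V_r)\le0$, and (i) applies.

Now let $\kappa_0=\kappa(x_0)\ne0$. We may assume that $x_0=0$ and $m(0)=e_3$. Choose an affine function $\mu$ with $\mu(0)=1$ and
\[
\curl(\mu m)(0)=\curl m(0)+\nabla\mu\times e_3=\kappa_0e_3 .
\]
Splitting the linear part of $\mu m$ into its symmetric and antisymmetric parts, we find a polynomial $f=x_3+(\text{quadratic form})$ such that
\begin{equation}\label{normal}
\mu m=\nabla f+\tfrac12\kappa_0\,e_3\times x+O(|x|^2).
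\end{equation}
At a maximum of $f$ on a closed curve in $V_r$, (\ref{normal}) gives $m\cdot\dot\gamma\le\frac12|\kappa_0|r+O(r^2)$.

On the other hand, near $0$ the surface $f=0$ is a graph $x_3=O(x_1^2+x_2^2)$. Let $\gamma_r$ be the curve on this graph over the circle of radius $r-r^2$. For small $r$ it is an unknotted curve in $V_r$. With the proper orientation, (\ref{normal}) gives $m\cdot\dot\gamma_r=\frac12|\kappa_0|r+O(r^2)$ along it. Hence
\[
c(V_r)=\tfrac12|\kappa_0|r+O(r^2).
\]
Since $\Theta^{-1}(c)=4c^{-2}(1+O(c^2))$, the assertion follows from (i).\qed

\begin{rem}\label{energy}
Inequality (\ref{kant}) needs only $h\in C^1$, so it applies to the minimizers of (\ref{model}). Suppose that $W=\Omega$, and let $C_L$ satisfy $\sup|\nabla v|\le C_L\|Lv\|_{L^2}$ in the operator norm. For a minimizer $\hat v$, the Gronwall inequality and $H(\hat v)\le H(0)$ give $\log K(\hat h)\le2C_L\sqrt\tau\,\|T-D\|_{L^2}$. A regular closed $C^1$ curve is a $C^1$ limit of smooth embedded ones. Therefore the registered image has no closed tract whenever
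\[
2C_L\sqrt\tau\,\|T-D\|_{L^2(\Omega)}<\log K_*(\Omega).
\]
\end{rem}

\noindent{\bf Proof of Corollary \ref{cor}:} By Smale's theorem \cite{Sm}, every smooth compactly supported diffeomorphism of a disc is the end of a smooth compactly supported isotopy starting at the identity. Let $f_t$, $0\le t\le1$, be such an isotopy for $f$, supported in $\DD_{r'}$ with $r'<r$.

{\bf(i)} We first replace $f_t$ by an isotopy of bounded speed. Let $\omega\in C_c^\infty(\DD_r,[0,1])$ equal $1$ on $\DD_{r'}$, and let $0<\lambda<1$. The field
\[
-\omega\Big(\frac y{1-t}\Big)\frac y{1-t},\qquad 0\le t\le1-\lambda,
\]
has length at most $r$. Its flow ends at a map $g$ with $g(y)=\lambda y$ on $\DD_{r'}$. The isotopy $g\circ f_t\circ g^{-1}=\lambda f_t(\cdot/\lambda)$ also has speed at most $r$ if $\lambda$ is small. We run the first flow, then this isotopy, and then the first flow backwards. This leads to $f$ in time less than $3$.

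After a reparametrization which is stationary near the ends and the junctions, we obtain $Z\in C_c^\infty((0,\ell)\times\DD_r,\R^2)$ with $|Z|\le4r/\ell$ and holonomy $f$. As $B$ is thin, $X=\partial_s+Z\cdot\partial_y$ satisfies $X\cdot m>0$. Apply Theorem \ref{main}(ii) in the interior of $B$. Since $\chi$ is the identity near $\partial B$, the tracts have the same end points as the orbits of $X$.

{\bf(ii)} By the proof of Theorem \ref{closed}(ii), $V$ contains an unknotted closed curve with $m\cdot\dot\gamma>0$. Take untwisted tubular coordinates $(s,y)$ around it, with $s\in\R/\mathbb Z$, on a tube where $m\cdot\partial_s$ has a positive lower bound. Let $Z$ generate the isotopy $f_s$, made stationary near $s=0,1$. For small $\lambda$, the field
\[
\partial_s+\lambda Z(s,y/\lambda)\cdot\partial_y
\]
makes an acute angle with $m$. It preserves the solid torus $|y|\le\lambda r$ and has return map $\lambda f(\cdot/\lambda)$. A convex combination with $m$ outside this solid torus extends it to an admissible field on $V$, and Theorem \ref{main}(ii) applies.

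Finally, every link is isotopic to a closed braid \cite{Al}, and every braid is traced by finitely many points under a compactly supported isotopy of the disc. With this isotopy as $f_t$, the link is a union of closed orbits of the above field. The map $\chi$ extends to an orientation preserving diffeomorphism of $\R^3$, so it preserves the link type.\qed

\section*{Appendix: The stretch tensor of $I+a\otimes\xi$}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $F=I+a\otimes\xi$ with $j=\det F=1+a\cdot\xi>0$, and let $U=(F^TF)^{\frac12}$. Let $\Pi$ be a plane containing $a$ and $\xi$. Then $U$ preserves $\Pi$ and is the identity on $\Pi^\perp$. If $\varrho>0$ is the trace of $U|_\Pi$, the Cayley--Hamilton theorem gives
\[
\varrho\,U=F^TF+jI,\qquad \varrho\,U^{-1}=I+jF^{-1}F^{-T}\qquad\text{on }\Pi .
\]

Suppose that $|\xi|=1$ and $a=a_0\xi+a'$ with $a'\perp\xi$. Then $F^T\xi=j\xi$ and $F^{-1}\xi=\xi-a/j$. Hence $\varrho\,U^{-1}\xi=2\xi-a/j$, that is,
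\begin{equation}\label{A1}
U^{-1}\xi\sim(2+a_0)\xi-a'.
\end{equation}

Suppose instead that $F=I+\nu\otimes k$ with $|\nu|=1$ and $k\perp\nu$. Then $j=1$ and $F^TF\nu=\nu+k$. The singular values of $F$ are $K^{\frac12},1,K^{-\frac12}$, where $K$ is its distortion, and $K+K^{-1}=2+|k|^2$. Therefore
\begin{equation}\label{A2}
U\nu\sim2\nu+k,\qquad \frac{2\sqrt K}{1+K}=\frac2{\sqrt{4+|k|^2}} .
\end{equation}

\begin{thebibliography}{99}

\bibitem{AZTA} N. Adluru, H. Zhang, D. P. M. Tromp, A. L. Alexander, Effects of DTI spatial normalization on white matter tract reconstructions, Proc. SPIE 8669 (2013), 86690A.

\bibitem{APBG} D. C. Alexander, C. Pierpaoli, P. J. Basser, J. C. Gee, Spatial transformations of diffusion tensor magnetic resonance images, IEEE Trans. Med. Imaging 20 (2001), 1131--1139.

\bibitem{Al} J. W. Alexander, A lemma on systems of knotted curves, Proc. Nat. Acad. Sci. USA 9 (1923), 93--95.

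\bibitem{CB} J. Cheng, P. J. Basser, Director field analysis (DFA): exploring local white matter geometric structure in diffusion MRI, arXiv:1706.01862.

\bibitem{DGM} P. Dupuis, U. Grenander, M. I. Miller, Variational problems on flows of diffeomorphisms for image matching, Quart. Appl. Math. 56 (1998), 587--600.

\bibitem{GCG} C. Greene, M. Cieslak, S. T. Grafton, Effect of different spatial normalization approaches on tractography and structural brain networks, Network Neuroscience 2 (2018), 362--380.

\bibitem{Gr} M. Gromov, Partial Differential Relations, Springer, Berlin, 1986.

\bibitem{Ha} G. Haller, Dynamic rotation and stretch tensors from a dynamic polar decomposition, J. Mech. Phys. Solids 86 (2016), 70--93.

\bibitem{HZ} H. Han, H.-S. Zhou, A variational problem arising in registration of diffusion tensor images, Acta Math. Sci. Ser. B 37 (2017), 539--554.

\bibitem{Li} J. Li, Y. Shi, G. Tran, I. Dinov, D. J. J. Wang, A. W. Toga, Fast local trust region technique for diffusion tensor registration using exact reorientation and regularization, IEEE Trans. Med. Imaging 33 (2014), 1005--1022.

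\bibitem{N54} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954), 383--396.

\bibitem{N56} J. Nash, The imbedding problem for Riemannian manifolds, Ann. of Math. 63 (1956), 20--63.

\bibitem{Sm} S. Smale, Diffeomorphisms of the 2-sphere, Proc. Amer. Math. Soc. 10 (1959), 621--626.

\bibitem{Wi} F. W. Wilson, On the minimal sets of non-singular vector fields, Ann. of Math. 84 (1966), 529--536.

\end{thebibliography}

\end{document}
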